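\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Power of Preemption in Green Data Centers:\\ Tight Bounds for Single-Node Jobs at Flat Costs and at Small Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far job preemption can improve the optimal net profit of a green data center, a question that Wang, Zhang and Li examined by simulation. Revenue is proportional to job size, jobs do not migrate, and either every job needs one node or every job needs all nodes. When every unit of work earns the same profit, the worst-case ratio between the preemptive and the non-preemptive optimum is exactly $5/2$. The best earlier upper bound known to us is $4$. Allowing one preemption per job lowers the ratio to exactly $2$, and no fixed number of preemptions lowers it further. When energy costs vary over time and the least profit margin is $v \le 1/5$, the ratio is exactly $1/v$ for every fixed number of preemptions. This range contains the prices used by Wang, Zhang and Li. We also show that the bound $1/v$ fails if node requirements are mixed.
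\end{abstract}

\section{Introduction}

A \emph{green data center} runs on two kinds of energy. Green energy is free but comes and goes, while brown energy is always available at a price that depends on the time of day. Clients submit jobs with deadlines and pay in proportion to the resources that their completed jobs use. The service provider keeps the difference between these payments and the electricity bill.

Wang, Zhang and Li~\cite{WZL} named the problem of maximizing this difference GDC-RM. They studied three online schedulers and wrote offline programs for the preemptive setting and for a special case of the non-preemptive one. They also simulated each scheduler with and without preemption, and found that preemption sometimes raises the profit and sometimes lowers it. Such experiments mix the value of preemption with the weaknesses of a particular scheduler. We separate the two and ask: \emph{By what factor can preemption improve on the best non-preemptive schedule?}

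Preemption helps in two ways. It lets a long job make room for urgent ones, so more work is completed. It also lets a job collect scattered green energy, so the same work costs less. For jobs that all need one node, or all need the whole cluster, we show that the first effect is worth a factor of exactly $5/2$ in the worst case. The second is worth $1/v$, where $v$ is the profit margin on the most expensive energy. One might expect the two effects to multiply, or at least to add. For $v \le 1/5$ they do neither: together they are worth exactly $1/v$.

\subsection{Problem formulation}

\paragraph*{Machine resources}
There are $M$ nodes. Time is divided into slots $[t,t+1)$ with integer $t$. A node works on at most one job per slot, and uses one unit of energy when it does.

\paragraph*{Jobs}
A job $j$ has a \emph{window} $W_j=[r_j,d_j)$, a \emph{length} $1 \le p_j\le |W_j|$ and a node requirement $q_j$, all given by integers. An accepted job runs in $p_j$ slots of its window. As in the preemptive program of~\cite{WZL}, it uses the same $q_j$ nodes throughout, so there is no migration. A schedule is \emph{$K$-preemptive} if every job runs in at most $K+1$ intervals. Thus $K=0$ is the non-preemptive setting. We call an instance \emph{simple} if $q_j=1$ for all $j$, or $q_j=M$ for all $j$.

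\paragraph*{Revenue and time-sensitive costs}
We normalize the charging rate to $1$, so an accepted job pays $p_jq_j$. Slot $t$ has $g_t$ units of green energy, which cannot be stored. A unit of brown energy in slot $t$ costs $1-v_t$. We assume $v\le v_t\le 1$ for some $v>0$, called the \emph{margin}. Running $x$ nodes in slot $t$ therefore earns
\[
f_t(x)=\min\{x,g_t\}+v_t\max\{0,x-g_t\}.
\]
Up to scaling, the case $v=1$ covers every setting in which all units of work earn the same amount, such as a constant tariff without green energy. We call it the case of \emph{flat costs}.

\paragraph*{Objective}
The net profit of a schedule is the sum of its earnings over all slots. Let $OPT_K$ be the largest net profit of a $K$-preemptive schedule, and let $OPT_\infty$ be the largest with unrestricted preemption. Both are offline optima.

\subsection{Related work}

Wang \emph{et al.}~\cite{WZYL} continued the study of GDC-RM in the non-preemptive setting. Chen \emph{et al.}~\cite{CDKR} recently gave offline algorithms for preemptive scheduling under time-varying carbon costs. These papers design schedulers within one setting, whereas we compare the optima of two settings. Megow and Zondervan~\cite{MZ} make a comparison of this kind for migration, measured by the number of machines needed.

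The closest work concerns bounded preemption without energy costs. Albagli-Kim \emph{et al.}~\cite{ASST} studied the maximization of the total value of jobs that are each preempted at most $K$ times, and gave constant-factor algorithms for subclasses of instances. Alon, Azar and Berlin~\cite{AAB} showed that for arbitrary job values and $K\ge1$, the worst-case ratio $OPT_\infty/OPT_K$ is $\Theta(\min\{\log_{K+1}n,\log_{K+1}\Delta\})$. Here $n$ is the number of jobs and $\Delta$ is the ratio of the largest length to the smallest. We follow them in viewing a preemptive schedule as a forest.

When values equal lengths, a longest-first greedy argument of the kind used in these two papers gives the bound $4$ on one node. Every placement of a rejected job meets an accepted job that is at least as long, so the rejected windows lie in the threefold dilations of the accepted intervals. We know of no better earlier constant. Our proofs use no theorem from the papers above.

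\section{Algorithms}

In this section we convert a preemptive schedule into one with few or no preemptions. Section~\ref{sec:eval} gives the matching examples.

\begin{definition}[Power of preemption]
For an integer $K\ge0$ and $0<v\le1$, let $\rho_K(v)$ be the supremum of $OPT_\infty/OPT_K$ over all $M$ and all simple instances with margin $v$.
\end{definition}

\begin{theorem}\label{thm:main}
For simple instances without migration:
\begin{enumerate}
\item $\rho_0(1)=5/2$;
\item $\rho_K(1)=2$ for every $K\ge1$;
\item $\rho_K(v)=1/v$ for every $K\ge0$ and $0<v\le1/5$.
\end{enumerate}
\end{theorem}

\subsection{Nested schedules on one node}

It suffices to prove the upper bounds for one node on which a busy slot $t$ earns a \emph{weight} $w(t)\in[v,1]$. If all $q_j=M$, take $w(t)=f_t(M)/M$. If all $q_j=1$, fix an optimal preemptive schedule. In each slot, order the nodes with the busy ones first, and give the $\ell$-th node the weight $f_t(\ell)-f_t(\ell-1)\in[v,1]$. The weights of the busy nodes, summed over all slots, give $OPT_\infty$. Since $f_t$ is concave, any $x$ nodes have total weight at most $f_t(x)$ in slot $t$. So we may convert the schedule of each node separately, and the resulting net profit is at least the total weight collected.

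For a set $X$ of slots, write $w(X)$ for its total weight. For a set $B$ of jobs, write $p(B)$ for its total length. For a schedule $S$, write $p(S)$ for the total length of its jobs. A job set is \emph{feasible} if one node can complete all of it preemptively. In a feasible set, the jobs whose windows lie inside an interval $I$ have total length at most $|I|$.

\begin{lemma}\label{lem:nested}
Given a preemptive schedule on one node, we can reassign its busy slots and shrink the windows of its jobs so that
\begin{enumerate}
\item[(N1)] any two windows are disjoint or strictly nested, and
\item[(N2)] if $W_k\subsetneq W_j$, then $j$ does not run in $W_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each busy slot to the released unfinished job with the earliest deadline, breaking ties by a fixed order. By the standard exchange argument, all deadlines are met, and so all these slots are used. Shrink each window to the interval from the start of the job to its completion. Suppose that the new windows of $j$ and $k$ meet and that $j$ starts first. Then $j$ is pending when $k$ starts, so $k$ has priority over $j$. Hence $j$ does not run again until $k$ completes, and $j$ completes later than $k$.
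\end{proof}

We call such a schedule, with its new windows, \emph{nested}. Any schedule for the new windows is valid for the old ones. If $W_k\subsetneq W_j$, then $j$ is an \emph{ancestor} of $k$ and $k$ is a \emph{descendant} of $j$. A \emph{root} is a job without ancestors. Properties (N1) and (N2) are preserved when time is reversed.

A nonempty schedule $S$ is a \emph{$\rho$-reduction} if the jobs whose windows meet a slot used by $S$ have total length at most $\rho\, p(S)$. These jobs include those of $S$. If we delete them, then any schedule of the remaining jobs can be combined with $S$. Suppose that every nonempty nested instance has a $K$-preemptive $\rho$-reduction. Then induction on the number of jobs shows that every feasible set $J$ has a $K$-preemptive schedule of length at least $p(J)/\rho$.

We build reductions with Algorithm~\ref{alg:extend}. A job $j$ \emph{straddles} time $y$ if $r_j<y<d_j$. A job set is \emph{closed} if it contains all ancestors of its members.

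\begin{algorithm}[ht]
\caption{Extend (input: a closed set $B$ and a time $y$)}\label{alg:extend}
\begin{algorithmic}[1]
\WHILE{some job outside $B$ straddles $y$}
\STATE examine the outermost such job $u$;
\IF{$y+p_u>d_u$}
\STATE stop, and call $u$ the \emph{blocker};
\ELSE
\STATE run $u$ in $[y,y+p_u)$, add $u$ to $B$, and increase $y$ by $p_u$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

All ancestors of an examined job are in $B$, so $B$ stays closed. We also have the following fact.
\begin{quote}
$(*)$ If $g\in B$ and $r_g<y\le d_g$, then every job outside $B$ that straddles $y$ is a descendant of $g$.
\end{quote}
Indeed, the window of such a job shares the slot $[y-1,y)$ with $W_g$, and the job is neither $g$ nor an ancestor of $g$. In particular, each examined job after the first is a descendant of the previous one.

A \emph{block} is a non-preemptive schedule of a nonempty closed set $B$ that fills an interval $[x,y)$, where no job outside $B$ straddles $x$. Extend turns a block into a block.

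\begin{lemma}\label{lem:block}
Suppose that there is no non-preemptive $5/2$-reduction. Apply Extend to a block, and let the final set $B$ fill $[x,y)$. Then there is a blocker $u$, and
\[
p_u>d_u-y>\tfrac12\,p(B)+\omega,
\]
where $\omega$ is the total length of the jobs of $B$ whose windows lie inside $[x,d_u)$.
\end{lemma}

\begin{proof}
Consider the jobs outside $B$ whose windows meet $[x,y)$. If there is no blocker, their windows lie inside $[x,y)$, so the block is a $2$-reduction. Hence there is a blocker $u$, and their windows lie inside $[x,d_u)$. Their total length is then at most $d_u-x-\omega$. Since $y-x=p(B)$ and the block is not a $5/2$-reduction, we get $2p(B)+(d_u-y)-\omega>\frac52p(B)$. Finally, $p_u>d_u-y$ by the definition of a blocker.
\end{proof}

\subsection{Flat costs with no preemption}

\begin{theorem}\label{thm:flat}
Every feasible job set $J$ has a non-preemptive schedule on one node of length at least $\frac25\,p(J)$.
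\end{theorem}

For the proof, let $a_j$ be the total length of the ancestors of $j$, and let $s_j=|W_j|-p_j$ be the slack of $j$. Call $j$ \emph{roomy} if $|W_j|\ge a_j$, that is, if all its ancestors fit into its window together. Every root is roomy.

\begin{proof}
Suppose that a nonempty nested instance has no non-preemptive $5/2$-reduction. The jobs whose windows meet $W_j$ have total length at most $a_j+|W_j|$. Running $j$ alone is not a reduction, so
\begin{equation}\label{eq:alone}
a_j+s_j>\tfrac32\,p_j\qquad\text{for every job }j.
\end{equation}
Choose a roomy job $k$ that maximizes $a_k+p_k$, and write $a,p,s$ for $a_k,p_k,s_k$. By this choice, no descendant of $k$ is roomy. Moreover,
\begin{equation}\label{eq:max}
p_j\le a+p\qquad\text{for every job }j.
\end{equation}
This is clear if $j$ is roomy. Otherwise, let $i$ be the outermost job that is not roomy among $j$ and its ancestors. The parent $g$ of $i$ is roomy, so $p_j\le|W_i|<a_i=a_g+p_g\le a+p$.

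\paragraph{Case 1: $a\le s$.}
Run $k$ and its ancestors in $[r_k,r_k+a+p)\subseteq W_k$. This is a block. Extend it to a set $B$ filling $[r_k,y)$, with blocker $u$. By $(*)$, $u$ is a descendant of $k$, and $B$ is exactly the set of ancestors of $u$. Put $b=p(B)=a_u$ and $F=d_u-y$. Lemma~\ref{lem:block} gives $p_u>F>b/2$.

Shift the block to the right by $F$, so that it fills $[d_u-b,d_u)$. No deadline is missed, because every job of $B$ is an ancestor of $u$. No job outside $B$ straddles $d_u$. So the shifted schedule is a block in reversed time, and we extend it to the left. By Lemma~\ref{lem:block}, there is a blocker $u'$ with $p_{u'}>b/2$.

Since $u$ is not roomy, $|W_u|<b$, and hence $r_k<d_u-b<r_u$. Consider the first job examined in the leftward extension, which straddles $d_u-b$. It is a descendant of $k$ by $(*)$. It is not an ancestor of $u$, and its window starts before $r_u$. Its window therefore lies inside $[r_k,r_u)$, and so does $W_{u'}$.

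Thus we can run both $u$ and $u'$ inside $[r_k,d_u)$. No job outside $B$ straddles either end of this interval. So the jobs whose windows meet it have total length at most
\[
b+(d_u-r_k)=2b+F<\tfrac52\left(F+\tfrac b2\right)<\tfrac52\,(p_u+p_{u'}),
\]
where the first inequality is equivalent to $F>b/2$. We have found a reduction, a contradiction.

\paragraph{Case 2: $a>s$.}
Since $k$ is roomy, we can run its ancestors, without $k$, inside $W_k$. This is not a reduction, so $p+s>\frac32a$. Together with \eqref{eq:alone}, this gives $a+s>\frac32(\frac32a-s)$. Writing $\pi=a-s>0$, we obtain
\begin{equation}\label{eq:half}
s>\tfrac a2\qquad\text{and}\qquad p>\tfrac a2+\pi .
\end{equation}

By (N2), the nested schedule runs the ancestors of $k$ outside $W_k$. Reversing time if necessary, assume that at most $a/2$ of their work is done before $r_k$. Now run $k$ from time $r_k$, followed by its ancestors from the innermost to the outermost. We check the deadline of an ancestor $i$. Let $A$ be the total length of the ancestors of $k$ up to and including $i$. The nested schedule does at least $A-a/2$ of their work in $[d_k,d_i)$. Therefore
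\[
d_i\ge d_k+A-\tfrac a2=r_k+p+s+A-\tfrac a2>r_k+p+A,
\]
and $i$ completes in time. We have a block that fills $[r_k,d_k+\pi)$.

Extend this block. Let $e\ge0$ be the total length added, so that the final block ends at $y=d_k+\pi+e$. Let $u$ be the blocker. Since $W_k\subseteq[r_k,d_u)$, Lemma~\ref{lem:block} applies with $\omega\ge p$ and gives
\begin{equation}\label{eq:long}
p_u>\tfrac12(a+e)+\tfrac32\,p .
\end{equation}
Comparing this with \eqref{eq:max} yields $e<a-p$.

The job $u$ straddles $y>d_k$ and is not an ancestor of $k$, so $r_u\ge d_k$. Hence $s_u=d_u-p_u-r_u<y-d_k=\pi+e$. The ancestors of $u$ are in the block and do not include $k$, so $a_u\le a+e$. Now \eqref{eq:alone} for $u$ and \eqref{eq:long} give
\[
\tfrac34(a+e)+\tfrac94\,p<a+\pi+2e .
\]
Using $\pi<p-a/2$ and $e<a-p$, we conclude that
\[
\tfrac94\,p<\tfrac14\,a+\pi+\tfrac54\,e<a-\tfrac14\,p .
\]
Thus $p<\frac25a$, which contradicts \eqref{eq:half}.
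\end{proof}

\subsection{Flat costs with one preemption per job}

Blockers are the only reason why a block may fail to be a $2$-reduction. With one preemption per job, two schedules can take turns in absorbing them.

\begin{theorem}\label{thm:one}
Every feasible job set $J$ has a $1$-preemptive schedule on one node of length at least $\frac12\,p(J)$.
\end{theorem}

\begin{proof}
Consider a nested instance. We build two schedules $S$ and $S'$ in stages, and show that the longer one is a $2$-reduction. Let $B$ be the set of jobs used so far.

Stage $1$ runs a root from its release time $y_0$ and then calls Extend at its completion time. Stage $i>1$ calls Extend at the time $y_{i-1}$ defined below. Let $Q_i$ be the set of jobs run in stage $i$, possibly empty. These jobs fill an interval $[y_{i-1},z_i)$, and we call this their \emph{plain placement}. If there is no blocker, set $y_i=z_i$ and stop. Otherwise let $u_i$ be the blocker, and add it to $B$, which stays closed. The set $Q_i\cup\{u_i\}$ is a chain of nested jobs. Let $j_i$ be its outermost job, and set
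\[
y_i=\min\{z_i+p_{u_i},\,d_{j_i}\},\qquad\text{so that}\qquad z_i<d_{u_i}\le y_i .
\]

The whole chain has a $1$-preemptive \emph{nested placement} inside $[r_{j_i},y_i)$. To see this, let $L_g$ be the total length of a chain job $g$ and its descendants in the chain. We have $L_g\le|W_g|$ by feasibility. Also $r_g+L_g\le z_i+p_{u_i}$, because the stage reached $g$ at time $z_i+p_{u_i}-L_g$. So the part of $W_g$ before $z_i+p_{u_i}$ has length at least $L_g$, and these parts are nested. Working outwards from $u_i$, choose inside each part an interval of length $L_g$ that contains the previously chosen interval. Run $g$ in the difference of the two, which consists of at most two intervals.

In each stage with a blocker, one schedule receives the plain placement of $Q_i$ and the other receives the nested placement of $Q_i\cup\{u_i\}$. The roles alternate from stage to stage. In the last stage, both receive the plain placement.

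We check that no overlap arises. After stage $i-1$, both schedules are free from $y_{i-1}$ on, so a plain placement always fits. The schedule that received the plain placement in stage $i-1$ is free from $z_{i-1}$ on. The job $j_i$ straddles $y_{i-1}\ge d_{u_{i-1}}$ and is not an ancestor of $u_{i-1}$. Hence $r_{j_i}\ge d_{u_{i-1}}>z_{i-1}$, and the nested placement fits as well.

Let $n$ be the last stage. Both schedules lie inside $[y_0,y_n)$. No unused job straddles $y_0$ or $y_n$, and the windows of the blockers lie inside $[y_0,y_n)$. So every job whose window meets this interval either belongs to some $Q_i$ or has its window inside the interval. The total length of these jobs is at most
\[
\sum_{i\le n}p(Q_i)+(y_n-y_0)\le 2\sum_{i\le n}p(Q_i)+\sum_{i<n}p_{u_i}=p(S)+p(S').\qedhere
\]
\end{proof}

\subsection{Time-sensitive costs}

Theorem~\ref{thm:flat} gives $\rho_0(v)\le 5/(2v)$ at once. For small margins, we now remove the factor $5/2$ entirely. We try to insert a root into an optimal schedule of its descendants. If this fails at every position, then that schedule already earns a constant fraction of all the savings that cheap energy offers.

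\begin{theorem}\label{thm:green}
Let $0<v\le1/5$, and consider one node with weights in $[v,1]$. If a preemptive schedule earns $P$, then some non-preemptive schedule earns at least $vP$.
\end{theorem}

\begin{proof}
We use induction on the number of jobs in the given schedule, the empty schedule being trivial. By Lemma~\ref{lem:nested}, assume that the schedule is nested. If there are several roots, apply the induction hypothesis to each root together with its descendants. So assume that there is one root, with length $p$ and window $W$.

Let $N$ be the non-preemptive optimum. Let $S$ be an optimal non-preemptive schedule of the jobs other than the root, and let $V\le N$ be its profit. The root contributes at most $p$ to $P$, so $V\ge v(P-p)$ by induction.

For a set $X$ of slots, define its \emph{savings} as $\phi(X)=w(X)-v|X|$. This function is additive and nonnegative. A \emph{position} is an interval of $p$ slots inside $W$. For a position $I$, let $H(I)$ be the total profit of the jobs of $S$ that run in some slot of $I$.

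Suppose that $\phi(I)\ge H(I)$ for some position $I$. Remove those jobs from $S$ and run the root in $I$. This gives
\[
N\ge V-H(I)+\phi(I)+vp\ge vP .
\]
So assume that $\phi(I)<H(I)$ for every position $I$. We show that $P\le5N$, which suffices because $v\le1/5$.

Let $I^-$ and $I^+$ be the first and the last position. If one job of $S$ meets both, then its interval, $I^-$ and $I^+$ cover $W$. Each of these three intervals has weight at most $N$, so $P\le3N$. Otherwise $H(I^-)+H(I^+)\le V$, and by symmetry we may assume that $H(I^+)\le V/2$.

Put $I_1=I^-$. Start $I_{i+1}$ as soon as $I_i$ has ended and all jobs of $S$ that meet $I_i$ have completed. Continue as long as the new interval fits in $W$. Each job of $S$ meets at most one $I_i$, so $\sum_iH(I_i)\le V$. Every slot of $W$ lies in some $I_i$, or is used by $S$, or lies in $I^+$. The slots used by $S$ have savings at most $V$. Therefore
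\[
\phi(W)\le\sum_iH(I_i)+V+H(I^+)\le\tfrac52\,N .
\]
Let $X$ be the set of busy slots of the preemptive schedule. By Theorem~\ref{thm:flat}, some non-preemptive schedule has length at least $\frac25|X|$, so $v|X|\le\frac52N$. Hence $P=\phi(X)+v|X|\le5N$.
\end{proof}

\section{Performance Evaluation}\label{sec:eval}

Theorems~\ref{thm:flat}, \ref{thm:one} and~\ref{thm:green} give the upper bounds in Theorem~\ref{thm:main}. We complete its proof by evaluating three worst-case workloads. Each uses one node and has $v_t=v$ throughout. A slot is \emph{green} if $g_t=1$ and \emph{brown} if $g_t=0$. Multiplying all $q_j$ and $g_t$ by $M$ gives the same ratios for whole-cluster jobs on any number of nodes.

\subsection{Three nested jobs}

Fix an integer $n\ge1$ and take the following jobs.
\begin{center}
\begin{tabular}{|c|c|c|l|}\hline
job & length & window & preemptive schedule\\ \hline\hline
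$1$ & $2n+2$ & $[0,\,5n+2)$ & $[0,\,n+1)$ and $[4n+1,\,5n+2)$\\ \hline
$2$ & $2n$ & $[n+1,\,4n+1)$ & $[n+1,\,2n+1)$ and $[3n+1,\,4n+1)$\\ \hline
$3$ & $n$ & $[2n+1,\,3n+1)$ & $[2n+1,\,3n+1)$\\ \hline
\end{tabular}
\end{center}
The slots used by job $2$ in the table are brown, and all others are green. Then $OPT_\infty=3n+2+2nv$.

Without preemption, each of jobs $2$ and $3$ must occupy all of $W_3$. Job $1$ must meet $W_3$, since it has only $2n+1$ slots on either side. So only one job can be accepted. Every interval of $2n+2$ slots in $W_1$ contains at least $n$ brown slots, and hence $OPT_0\le n+2+nv$. Letting $n$ grow gives
\begin{equation}\label{eq:three}
\rho_0(v)\ge\frac{3+2v}{1+v}.
\end{equation}
At $v=1$ this is $5/2$, which proves part 1 of Theorem~\ref{thm:main}.

\subsection{A recursive workload}

Let $v=1$. Fix $K$ and an integer $m\ge2$, and put $\varepsilon=1/m$ and $n=2(K+1)m$. The workload $J_0$ is one job whose length equals that of its window. To obtain $J_{h+1}$, divide an interval into $mn$ equal cells. Place a scaled copy of $J_h$ in the last $1-\varepsilon$ fraction of each cell. Then add a root whose window is the whole interval and whose length is that of $n$ cells. The root fits exactly into the gaps, so by induction a preemptive schedule fills the whole interval.

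Let $\beta_h\le1$ be the supremum of the fraction that a $K$-preemptive schedule of $J_h$ can fill, even with real starting and stopping times. An accepted root has at most $K+1$ pieces, and each piece covers at most two cells partially. So it covers at least $n-2(K+1)$ cells entirely, which is a fraction $\varepsilon-\varepsilon^2$ of all cells. No job of those cells can run. Hence
\[
\beta_{h+1}\le\varepsilon+(1-\varepsilon)(1-\varepsilon+\varepsilon^2)\,\beta_h .
\]
Rejecting the root fills a fraction at most $(1-\varepsilon)\beta_h$, which obeys the same bound. It follows that $\limsup_h\beta_h\le1/(2-2\varepsilon+\varepsilon^2)$. Each $J_h$ can be scaled so that its data and its preemptive schedule are integral. Letting $m$ grow gives $\rho_K(1)\ge2$, which proves part 2.

\subsection{Scattered green energy}

Take one job of length $n$ with window $[0,n^2)$. Let slot $t$ be green if $n$ divides $t$, and brown otherwise. Then $OPT_\infty=n$. Each piece of the job contains at most one green slot, so $OPT_K\le vn+K+1$. Letting $n$ grow gives $\rho_K(v)\ge1/v$ for all $K$ and $v$. This proves part 3 and completes the proof of Theorem~\ref{thm:main}. This last example also works unchanged for a single-node job on any number of nodes.

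\subsection{Consequences}

In the experiments of~\cite{WZL}, a node draws $140$W and earns \$0.022 per hour, and on-peak energy costs \$0.13 per kWh. The margin is $v=1-0.0182/0.022=19/110<1/5$.

\begin{corollary}
At these prices, for simple instances and any fixed $K\ge0$, the supremum of $OPT_\infty/OPT_K$ is $110/19\approx5.79$.
\end{corollary}

The upper bound holds for every slot length. Approaching it with our example needs many slots within one on-peak period, so we do not claim that it is tight for the $15$-minute slots of~\cite{WZL}.

\begin{corollary}
For $1/5\le v\le1$,
\[
\max\left\{\frac1v,\ \frac{3+2v}{1+v}\right\}\le\rho_0(v)\le\min\left\{5,\ \frac5{2v}\right\}.
\]
\end{corollary}

\begin{proof}
The lower bounds come from the last example and from \eqref{eq:three}. An instance with margin $v\ge1/5$ also has margin $1/5$, which gives the bound $5$. Theorem~\ref{thm:flat} gives $5/(2v)$.
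\end{proof}

In particular, $\rho_0(v)$ exceeds $\max\{5/2,1/v\}$ for $(\sqrt3-1)/2<v<1$. At such margins the two benefits of preemption do reinforce each other.

\section{Conclusions}

In this paper we determine how far preemption can improve the optimal net profit on simple instances of GDC-RM in two regimes. With flat costs, the factor is $5/2$ over non-preemptive schedules and $2$ over schedules with any fixed positive number of preemptions per job. With a margin $v\le1/5$, it is $1/v$ in both cases. The examples apply to offline schedulers, and so also to every online scheduler that is measured against the preemptive optimum.

We have not determined $\rho_K(v)$ for $1/5<v<1$. For flat costs and single-node jobs on a fixed number $M\ge2$ of nodes, our upper bounds hold, but we have not shown that they are tight. The exact factor for mixed node requirements is also open. The appendix shows that it is larger than $1/v$.

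\appendix
\section{Mixed Node Requirements}

Part 3 of Theorem~\ref{thm:main} does not extend to instances that contain both single-node and whole-cluster jobs.

\begin{theorem}
For every $0<v\le1$, there are instances with margin $v$ and two jobs, with node requirements $1$ and $M$, on which $OPT_\infty/OPT_0$ tends to $1+1/v$ as $M$ grows.
\end{theorem}

\begin{proof}
Let $M=\lceil n/v\rceil$ and $v_t=v$. The wide job needs $M$ nodes and has length $n$ and window $[n,n^2+n)$. The thin job needs one node and has length $n^2+n$ and window $[0,n^2+2n)$. Set $g_t=M$ for $t=n,2n,\dots,n^2$, and $g_t=1$ otherwise.

With preemption, the wide job takes those $n$ slots and the thin job takes all the others. Both use only green energy, so $OPT_\infty=Mn+n^2+n=(1+1/v)n^2+O(n)$.

Without preemption, the thin job covers the whole window of the wide job, so only one of them can be accepted. The thin job earns $n^2+n$. The wide job meets exactly one slot with $g_t=M$, so it earns at most $M+n(1+vM)=n^2+O(n)$. Hence $OPT_0=n^2+O(n)$.
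\end{proof}

\end{document}
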